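# The exact jump of f-projections onto given marginals

Claude

*Autonomous unpublished manuscript*

**Abstract** Gietl and Reffel proved continuity of f-projections on finite spaces. They deduced that the limit of a convergent iterative proportional fitting procedure depends continuously on the input matrix. We determine how far this continuity extends to measures with two given marginals on standard Borel spaces. Let f be continuous, strictly convex and superlinear, and let some coupling have finite divergence from the input. We define a number δ ∈ [0, 1], the mass outside the strongly ergodic blocks of a coupling with maximal admissible support. Under perturbations that vanish in total variation, the largest possible jump of the f-projection is exactly 2δ, whether or not the marginals vary. The lower bound holds for every fitting method that preserves zeros. If δ = 1 and the input is equivalent to a coupling, then every coupling is a weak limit of perturbed f-projections. Inputs with a density relative to the product of the marginals have δ = 0. For singular inputs both extremes occur.

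**Keywords** f-projection · I-projection · Given marginals · Iterative proportional fitting · Schrödinger bridge · Strong ergodicity

**Mathematics Subject Classification** 62B10 · 62H17 · 49Q22 · 37A20

## 1 Introduction

Fitting a bivariate distribution to prescribed marginals is a basic task in statistics. One is given an input measure $A$, a row marginal $r$ and a column marginal $c$, and looks for the coupling $B^*$ of $r$ and $c$ with least f-divergence from $A$. For I-divergence, $B^*$ is the static Schrödinger bridge. For matrices it is the limit of the iterative proportional fitting procedure (IPF procedure), see Csiszár [5]. Conditions for convergence of the procedure on general spaces are given by Rüschendorf [12] and by Nutz and Wiesel [11].

Since the input is rarely known exactly, one would like $B^*$ to depend continuously on it. On finite spaces, Gietl and Reffel [9, Theorems 2.4 and 3.5] prove this for projections onto compact convex sets, and for the IPF limit in particular. For arbitrary compact convex sets, finiteness cannot be dropped. Take the segment between two probability vectors with disjoint infinite supports, and let the input be its midpoint. Deleting a single atom, however small, sends the I-projection to an endpoint.

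For marginal constraints the situation is less clear. Let $A$ be the $k\times k$ identity matrix divided by $k$, with uniform marginals. Delete one diagonal entry and add $1/k^2$ along a cyclic shift. The input moves by $2/k$, but the shift is now the only admissible coupling, so the fit moves by $2$. Can such a mechanism act at all scales near one fixed input?

We decide this for every input of finite divergence and every continuous, strictly convex and superlinear $f$. A number $\delta\in[0,1]$, which depends only on $c$, $r$ and the null sets of $A$, satisfies
$$
\max\ \limsup_{n\to\infty}\|B^{n,*}-B^*\|=2\delta . \tag{1.1}
$$
Here $B^{n,*}$ is the f-projection for $(A^n,c^n,r^n)$. The maximum runs over all sequences of problems of finite divergence that converge to $(A,c,r)$ in total variation. It is attained with fixed marginals, by one sequence that works for all $f$.

The study of continuous dependence goes back to Sinkhorn [14] for doubly stochastic matrices. On general spaces, Ghosal, Nutz and Bernton [8] prove weak stability of Schrödinger bridges, and Nutz and Wiesel [11] prove stability in total variation. Bayraktar, Eckstein and Zhang [2] treat other divergences under perturbations of the marginals. Duan, Lyu and Powell [6] obtain Lipschitz dependence on the input when its logarithmic density is bounded. These results concern inputs with a density relative to $r\otimes c$. We know of no earlier characterization of the points of continuity. Our criterion rests on strong ergodicity, a notion from ergodic theory developed by Schmidt [13] and by Connes and Weiss [4].

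Section 2 collects the convex analysis we need. Section 3 splits a fitting problem into strongly ergodic blocks and a remainder of mass $\delta$, which we call dust. Section 4 proves continuity outside the dust. Section 5 constructs the perturbations that attain (1.1) and, for inputs equivalent to a coupling, finds all weak limits of perturbed projections. Section 6 computes $\delta$ for densities, spheres, Gaussian sequences and group actions. Section 7 lists open questions.

Throughout, $X$ and $Y$ are standard Borel spaces of rows and columns, and $Z$ is their disjoint union. All sets and functions are Borel. Measures on $X$ or $Y$ are also regarded as measures on $Z$. For $S\subseteq Z$ and $u:Z\to\mathbb R$ we write
$$
S^2:=(S\cap X)\times(S\cap Y),\qquad \nabla u(x,y):=u(x)-u(y).
$$
The marginals of a measure $B$ are $B_X$ and $B_Y$, and $hB$ has density $h$ relative to $B$. Absolute continuity is denoted by $\ll$ and equivalence by $\approx$. Unless stated otherwise, measures converge in the total variation norm $\|\cdot\|$, in which mutually singular probability measures have distance $2$.

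## 2 f-projections onto given marginals

Let $f:[0,\infty)\to\mathbb R$ be continuous and strictly convex with $f(t)/t\to\infty$ as $t\to\infty$. Examples are $t\log t$ and $(t-1)^2$. Put
$$
D_f(B\,|\,A):=\int f\Big(\frac{dB}{dA}\Big)\,dA\quad\text{if } B\ll A,
$$
and $D_f(B\,|\,A):=\infty$ otherwise. Adding a constant to $f$ does not affect minimizers, so we assume $f\ge0$.

A *fitting problem* $(A,c,r)$ consists of probability measures $r$ on $X$ and $c$ on $Y$ and a finite measure $A$ on $X\times Y$ with $A_X\approx r$ and $A_Y\approx c$. Let $\mathcal M$ be the set of *couplings*, that is, of measures with marginals $r$ and $c$. The problem

- is *feasible* if some coupling is dominated by $A$,
- has *total support* if some coupling is equivalent to $A$,
- is *f-solvable* if some coupling has finite f-divergence from $A$.

In the last case, a minimizer $B^*$ of $D_f(\cdot\,|\,A)$ on $\mathcal M$ is called an *f-projection*.

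Let $f^*(z):=\max_{t\ge0}(tz-f(t))$ and let $\gamma(z)$ be the unique maximizer. The function $\gamma=(f^*)'$ is continuous and nondecreasing, with $\gamma(-\infty)=0$ and $\gamma(\infty)=\infty$. Finally, put
$$
\Phi(s,t):=f(s)+f(t)-2f\Big(\frac{s+t}2\Big).
$$
The two lemmas of this section use standard arguments, compare [2, Lemma 2.1]. We include proofs because $A$ may be singular.

**Lemma 2.1** (Strict convexity). *Let $b,b_n\in L^1(A)$ be nonnegative with $\int\Phi(b,b_n)\,dA\to0$. Then $\int(b-b_n)^+dA\to0$. If also $\int b_n\,dA\to\int b\,dA$, then $b_n\to b$ in $L^1(A)$.*

*Proof.* The value $\Phi(s,t)$ is positive for $t\ne s$ and does not decrease as $t$ moves away from $s$. Hence every subsequence of $(b_n)$ has a further subsequence that converges to $b$ almost everywhere. Dominated convergence gives the first claim. The second follows from $|b_n-b|=2(b-b_n)^++b_n-b$. □

**Lemma 2.2** (Existence and approximation). *Let $(A,c,r)$ be f-solvable.*

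(i) *There is exactly one f-projection $B^*$.*

(ii) *There are bounded functions $u_n$ on $Z$ with $\gamma(\nabla u_n)A\to B^*$.*

(iii) *Let $R$ be a finite measure with $R_X\ll r$ and $R_Y\ll c$. Then $(A+\eta R,c,r)$ is f-solvable for $\eta>0$, and its f-projection converges to $B^*$ as $\eta\to0$.*

*Proof.* (i) On $L^1(A)$, put $F(b):=\int f(b)\,dA$ for $b\geq0$ and $F(b):=\infty$ otherwise. The sublevel sets of $F$ are convex, closed by Fatou's lemma, and uniformly integrable by superlinearity. Thus they are weakly compact. The map $\Lambda:L^1(A)\to L^1(r)\times L^1(c)$ sending $b$ to the densities of the marginals of $bA$ is bounded and linear. Therefore
$$
V(\rho):=\inf\{F(b)\mid \Lambda b=\rho\}
$$
is attained when finite, and the minimizer is unique by strict convexity. For $\rho=(1,1)$ we obtain $B^*=b^*A$.

(ii) The function $V$ is proper and convex. It is lower semicontinuous, since $\{V\le t\}=\Lambda\{F\le t\}$ is weakly compact. For bounded $u$ we have $\sup_b\big(\int b\,\nabla u\,dA-F(b)\big)=\int f^*(\nabla u)\,dA$. The Fenchel–Moreau theorem therefore yields
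$$
F(b^*)=\sup_{u\text{ bounded}}\Psi(u),\qquad \Psi(u):=\int u\,dr-\int u\,dc-\int f^*(\nabla u)\,dA .
$$
The concave function $\kappa\mapsto\Psi(u+\kappa1_X)$ has the continuous derivative $1-\int\gamma(\nabla u+\kappa)\,dA$, which changes sign. So there is a maximizing sequence $(u_n)$ with $\int\gamma(\nabla u_n)\,dA=1$.

Comparing $\gamma(z)$ with $(s+\gamma(z))/2$ in the definition of $f^*(z)$ gives $f(s)+f^*(z)-sz\ge\Phi(s,\gamma(z))$. Hence
$$
\int\Phi(b^*,\gamma(\nabla u_n))\,dA\le F(b^*)-\Psi(u_n)\to0,
$$
and Lemma 2.1 applies.

(iii) With $a:=dA/d(A+\eta R)$, convexity gives $f(ab^*)\le af(b^*)+(1-a)f(0)$. So the perturbed problem is f-solvable, and the density $b_\eta$ of its f-projection satisfies
$$
F(b_\eta)+\eta\int f(b_\eta)\,dR\le F(b^*)+\eta f(0)\|R\| .
$$
For each $\varepsilon>0$ there is a constant $K$ with $t\le K+\varepsilon f(t)$ for all $t\geq 0$. It follows that $\eta\int b_\eta\,dR\to0$, and thus $\Lambda b_\eta\to(1,1)$. Lower semicontinuity of $V$ gives $\liminf F((b_\eta+b^*)/2)\ge F(b^*)$. Consequently $\int\Phi(b^*,b_\eta)\,dA\to0$, and Lemma 2.1 completes the proof. □

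## 3 Strongly ergodic blocks and dust

Let $(A,c,r)$ be feasible and put $m:=r+c$. The couplings dominated by $A$ are closed under countable convex combinations. Hence one of them, say $Q$, maximizes $A(dQ/dA>0)$. Every coupling $B\ll A$ then satisfies $B\ll Q$, since otherwise $(B+Q)/2$ would do better. We call $Q$ a *maximal coupling*. It is unique up to equivalence.

The *boundary* of $U\subseteq Z$ is the number $\partial U:=Q(\nabla1_U\neq0)$. Note that $\partial(U\cap U')\le\partial U+\partial U'$. A *block* is a set $S$ with $\partial S=0$. Every block satisfies $r(S)=c(S)=Q(S^2)$.

A block $S$ with $m(S)>0$ is *strongly ergodic* if every sequence $U_n\subseteq S$ with $\partial U_n\to0$ satisfies
$$
\min\{m(U_n),\,m(S\setminus U_n)\}\to0 .
$$
For a finite matrix this just says that the block is connected.

A block $D$ is *dust* if for every $\varepsilon>0$ there are an integer $N$ and a map $\tau:Z\to\{0,\dots,N-1\}$ with
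$$
Q(\nabla\tau\ne0)\le\varepsilon\qquad\text{and}\qquad m(D\cap\{\tau=i\})\le\varepsilon\quad\text{for all } i. \tag{3.1}
$$
In particular, $m$ has no atoms in $D$. Neither notion changes when $Q$ is replaced by an equivalent coupling.

**Lemma 3.1** (Decomposition). *The space $Z$ is the disjoint union of at most countably many strongly ergodic blocks and one dust block $D$. The set $D$ is unique up to $m$-null sets.*

The tail relation in the proof is a device of Jones and Schmidt [10].

*Proof.* Call a sequence $(U_n)$ summable if $\sum\partial U_n<\infty$. Given such a sequence, write $z\sim z'$ if only finitely many $U_n$ contain exactly one of $z$ and $z'$. This is a Borel equivalence relation. By the Borel–Cantelli lemma, $x\sim y$ for $Q$-almost all $(x,y)$. Thus every class is a block.

Countably many summable sequences can be merged into one after finitely many terms are dropped from each. The resulting relation is contained in each of the original ones. We may therefore choose $(U_n)$ so that $(m\otimes m)(\sim)$ is minimal. Let $D$ be the complement of the union of the classes of positive measure.

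Suppose that a class $S$ of positive measure is not strongly ergodic. Then there are $\alpha>0$ and a summable sequence $V_n\subseteq S$ with $m(V_n)\geq\alpha$ and $m(S\setminus V_n)\ge\alpha$. The pairs lying in infinitely many sets $V_n\times(S\setminus V_n)$ have measure at least $\alpha^2$. Merging $(V_n)$ with $(U_n)$ removes these pairs from the relation, contrary to minimality.

By Fubini's theorem, almost no pair of points of $D$ is related. Given $\varepsilon$, choose $n_0$ with $\sum_{n\ge n_0}\partial U_n\le\varepsilon$. Let $\tau$ number the cells of the partition generated by $U_{n_0},\dots,U_{n_1}$. Then $Q(\nabla\tau\ne0)\le\varepsilon$. As $n_1\to\infty$, the set of pairs with equal values of $\tau$ decreases to a subset of $\sim$. Hence $\sum_i m(D\cap\{\tau=i\})^2\to0$, and $D$ is dust.

For uniqueness, let $T$ be the intersection of a strongly ergodic block with any dust block. By (3.1), a suitable union $U$ of sets $T\cap\{\tau=i\}$ satisfies $\partial U\le\varepsilon$ and $|m(U)-m(T)/2|\le\varepsilon$. Letting $\varepsilon\to0$ forces $m(T)=0$. So every dust block is contained in $D$ up to a null set. □

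We call $D$ the dust of the problem and
$$
\delta:=r(D)=c(D)
$$
its *dust mass*.

**Example 3.2.** It is essential to decompose $Q$ rather than $A$. Let $r=c$ be uniform on $[0,1]$. Let $A$ be the identity coupling plus Lebesgue measure on $\{y<x\}$. Under any coupling dominated by $A$ we have $y\le x$ and equal means, so $y=x$ almost surely. Thus $Q$ is the identity coupling and $\delta=1$, although $A$ has a large absolutely continuous part. ◇

## 4 Continuity outside the dust

We first show that strong ergodicity keeps the functions of Lemma 2.2 (ii) from spreading out.

**Lemma 4.1** (Tightness). *Let $(A,c,r)$ be feasible and let $S$ be a strongly ergodic block. Let $A^n\to A$, and let $u_n$ be bounded functions such that the marginals of $B^n:=\gamma(\nabla u_n)A^n$ converge to $r$ and $c$. Then there are constants $\kappa_n$ with*
$$
\lim_{L\to\infty}\limsup_{n\to\infty}\ m(S\cap\{|u_n-\kappa_n|>L\})=0 .
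$$

*Proof.* Let $\kappa_n$ be a median of $u_n$ under $m|_S$ and suppose that the claim fails. After passing to a subsequence and renumbering, there is $\alpha>0$ with
$$
m(S\cap\{|u_n-\kappa_n|>2n^2\})\ge2\alpha .
$$
Then $u_n$ maps a part of $S$ of mass at least $\alpha$ to each side of one of the intervals $(\kappa_n-2n^2,\kappa_n)$ and $(\kappa_n,\kappa_n+2n^2)$. That interval contains $n$ disjoint open intervals of length $2n$. One of them, with midpoint $\lambda_n$, satisfies
$$
r(N_n)\le1/n,\qquad N_n:=\{x\in X\mid |u_n(x)-\lambda_n|<n\}.
$$
For $U_n:=\{u_n>\lambda_n\}$ we have $m(S\cap U_n)\ge\alpha$ and $m(S\setminus U_n)\ge\alpha$. We obtain a contradiction by showing $\partial U_n\to0$.

Put $E_n^\pm:=\{\nabla1_{U_n}=\pm1\}$ and $R_n:=N_n\times Y$. Both $Q(R_n)$ and $B^n(R_n)$ tend to $0$. On $E_n^+\setminus R_n$ we have $\nabla u_n\ge n$, so for large $n$
$$
A(E_n^+\setminus R_n)\le\frac{\|B^n\|}{\gamma(n)}+\|A^n-A\|\to0 .
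$$
Since $Q\ll A$, it follows that $Q(E_n^+)\to0$. On $E_n^-\setminus R_n$ we have $\nabla u_n\le-n$, so
$$
B^n(E_n^-)\le B^n(R_n)+\gamma(-n)\|A^n\|\to0 .
$$
Integrating $\nabla1_{U_n}$ gives
$$
Q(E_n^+)-Q(E_n^-)=r(U_n)-c(U_n)=B^n(E_n^+)-B^n(E_n^-)+o(1).
$$
Therefore $Q(E_n^-)\le Q(E_n^+)+B^n(E_n^-)+o(1)\to0$. Thus $\partial(S\cap U_n)\le\partial U_n\to0$, which contradicts strong ergodicity. □

**Theorem 4.2** (Continuity outside the dust). *Let $(A,c,r)$ and $(A^n,c^n,r^n)$ be f-solvable, with f-projections $B^*$ and $B^{n,*}$. Assume $A^n\to A$, $c^n\to c$ and $r^n\to r$. If $D$ is the dust of $(A,c,r)$ and $\delta$ its dust mass, then*
$$
|B^{n,*}-B^*|\big((X\times Y)\setminus D^2\big)\to0\qquad\text{and}\qquad\limsup_{n\to\infty}\|B^{n,*}-B^*\|\le2\delta .
$$

Step II below tests against truncations, as in the $L^1$ theory of monotone elliptic equations (Boccardo and Gallouët [3]).

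*Proof.* **I.** We approximate both projections by measures built on the same input $A^n$. By Lemma 2.2 (ii), there are bounded $u_n$ such that $B^n:=\gamma(\nabla u_n)A^n$ satisfies $\|B^n-B^{n,*}\|\le1/n$. It suffices to prove the claims for $B^n$.

For each fixed bounded $v$ we have $\gamma(\nabla v)A^n\to\gamma(\nabla v)A$. Running slowly enough through a sequence from Lemma 2.2 (ii) for $(A,c,r)$, we obtain bounded $v_n$ with
$$
P^n:=\gamma(\nabla v_n)A^n\to B^* .
$$
The marginals of $\Delta^n:=B^n-P^n$ converge to zero.

**II.** Fix a strongly ergodic block $S$ and $\varepsilon>0$. Subtracting a constant from $u_n$ or $v_n$ leaves $\nabla u_n$ and $\nabla v_n$ unchanged. By Lemma 4.1 we may thus assume that, for some $L$ and all large $n$, the set
$$
S_n:=S\cap\{|u_n|\le L\}\cap\{|v_n|\le L\}
$$
satisfies $m(S\setminus S_n)\le\varepsilon$.

Let $w_n$ be $u_n-v_n$ truncated to $[-2L,2L]$. The density of $\Delta^n$ relative to $A^n$ is $\gamma(\nabla u_n)-\gamma(\nabla v_n)$. This density and $\nabla w_n$ are both nonnegative where $\nabla u_n\ge\nabla v_n$, and both nonpositive elsewhere. Hence
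$$
\int|\nabla w_n|\,d|\Delta^n|=\int\nabla w_n\,d\Delta^n\le2L\big(\|\Delta^n_X\|+\|\Delta^n_Y\|\big)\to0 .
$$
On $S_n^2$ we have $\nabla w_n=\nabla u_n-\nabla v_n$. Let $\omega$ be the modulus of continuity of $\gamma$ on $[-2L,2L]$. Splitting $S_n^2$ according to whether $|\nabla w_n|\le\eta$ gives
$$
|\Delta^n|(S_n^2)\le\omega(\eta)\|A^n\|+\frac1\eta\int|\nabla w_n|\,d|\Delta^n|
$$
for every $\eta>0$. Consequently $|\Delta^n|(S_n^2)\to0$, and therefore $|B^n-B^*|(S_n^2)\to0$.

**III.** Let $\widehat S:=\{(x,y)\mid x\in S\text{ or }y\in S\}$. Since $B^*\ll Q$, we have $B^*(\widehat S)=B^*(S^2)=r(S)=c(S)$. Thus $B^*(\widehat S\setminus S_n^2)\le\varepsilon$, and step II gives $B^n(S_n^2)\ge r(S)-\varepsilon-o(1)$. It follows that
$$
B^n(\widehat S\setminus S_n^2)\le B^n_X(S)+B^n_Y(S)-2B^n(S_n^2)\le2\varepsilon+o(1).
$$
As $\varepsilon$ is arbitrary, $|B^n-B^*|(\widehat S)\to0$.

The sets $\widehat S$, taken over the strongly ergodic blocks of Lemma 3.1, cover the complement of $D^2$. If $T$ is the union of all but finitely many of these blocks, then $(B^n+B^*)(\widehat T)\le2m(T)+o(1)$, and $m(T)$ can be made arbitrarily small. This proves the first claim. The second follows from $(B^n+B^*)(D^2)\le2\delta+o(1)$. □

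**Remark 4.3.** For matrices there is no dust. So Theorem 4.2 contains Theorems 3.5 and 4.2 of [9] as far as convergence of the fits is concerned. It needs neither directness nor the condition $A^n\approx A$, provided all the problems are feasible. ◇

## 5 The jump on the dust

We now construct perturbations that attain the bound of Theorem 4.2. The plan is to sort rows and columns into $p$ levels so that $A$ is nearly triangular. We then move a thin set of rows from the top level to below the bottom level, and allow mass to climb only one level at a time. The resulting surplus is of order $\delta/p$, but it must climb $p$ steps.

The first lemma provides the levels. It is an approximate version of the triangular form of Dulmage and Mendelsohn [7].

**Lemma 5.1** (Nearly triangular form). *Let $(A,c,r)$ be feasible. For every $p\ge2$ there are maps $\ell_n:Z\to\{1,\dots,p\}$ with*
$$
A(\nabla\ell_n<0)\to0,\qquad Q(\nabla\ell_n\ne0)\to0,\qquad r(D\cap\{\ell_n=j\})\to\delta/p\quad\text{for all }j .
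$$

*Proof.* Let $E:=\{dQ/dA=0\}$ and $\nu:=Q+1_EA$. In $L^1(\nu)$, consider the convex cone of functions $\nabla w-h$, where $w$ is bounded and $h\ge0$ is integrable and vanishes outside $E$. We claim that $1_E$ lies in its closure.

Otherwise the Hahn–Banach theorem gives a function $g$ with $|g|\le1$ and
$$
\int g\,(\nabla w-h)\,d\nu\le0<\int_Eg\,d\nu
$$
for all such $w$ and $h$. Then $g\nu$ has zero marginals, and $g\ge0$ almost everywhere on $E$. So $Q+g\nu$ is a coupling that is dominated by $A$ and charges $E$. This contradicts the maximality of $Q$.

Given $\varepsilon>0$, there is therefore a bounded $w$ with
$$
\int|\nabla w|\,dQ\le\varepsilon,\qquad A(E\cap\{\nabla w<1/2\})\le2\varepsilon .
$$
Put $W:=\lfloor2w+\xi\rfloor$. Averaging over $\xi\in[0,1]$ shows that some $\xi$ gives $Q(\nabla W\ne0)\le2\varepsilon$. Moreover $\nabla W\ge1$ wherever $\nabla w\ge1/2$. Take $N$ and $\tau$ from (3.1) and set $\psi:=NW+\tau$. Then
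$$
Q(\nabla\psi\ne0)\le3\varepsilon,\qquad A(E\cap\{\nabla\psi<0\})\le2\varepsilon .
$$
Each level set of $\psi$ meets $D$ in $r$-measure at most $\varepsilon$. Hence there is a nondecreasing function $\ell$ of $\psi$, with values in $\{1,\dots,p\}$, such that $|r(D\cap\{\ell\le j\})-j\delta/p|\le\varepsilon$ for all $j$. The two bounds for $\psi$ remain valid for $\ell$.

Let $\ell_n$ be the map obtained for $\varepsilon=1/n$. Outside $E$ the measure $A$ is dominated by $Q$, so $A(\{\nabla\ell_n\ne0\}\setminus E)\to0$. All three claims follow. □

The next lemma builds the staircase. Its auxiliary partition will later let us prescribe where the displaced mass goes.

**Lemma 5.2** (Staircase). *Let $(A,c,r)$ be feasible with $\delta>0$. Let $Z_0,\dots,Z_q$ partition $Z$ with $r(Z_a)=c(Z_a)$. Put $\delta_a:=r(D\cap Z_a)$, and assume $\delta_0=0$ and $\delta_a>0$ for $a\ge1$. Suppose that for every $p\ge2$ there are maps $\ell_n:Z\to\{1,\dots,p\}$, equal to $1$ on $Z_0$, such that for all $a$ and $j$*
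$$
A(\nabla\ell_n<0)\to0,\qquad(r-c)(Z_a\cap\{\ell_n=j\})\to0,\qquad r(D\cap Z_a\cap\{\ell_n=j\})\to\frac{\delta_a}p . \tag{5.1}
$$
*Then for every $\varepsilon>0$ there are a measure $\widetilde A\ll A+r\otimes c$ and a set $G\subseteq Z_1^2\cup\dots\cup Z_q^2$ with these properties:*

(i) *$(\widetilde A,c,r)$ is a fitting problem that is f-solvable for every $f$.*

(ii) *$\|\widetilde A-A\|\le\varepsilon$ and $A(G)\le\varepsilon$.*

(iii) *Every coupling $B\ll\widetilde A$ satisfies $B(G)\ge\delta-\varepsilon$.*

*Proof.* **I.** Fix $p\geq 2$ so large that $\delta/(p+1)<\varepsilon$ and that $r(I)\le1/p$ implies $A(I\times Y)\le\varepsilon/4$. This is possible because $A_X\ll r$. Let $n$ be large. Since $r$ has no atoms in $D$, condition (5.1) allows us to choose row sets
$$
I_a\subseteq X\cap D\cap Z_a\cap\{\ell_n=p\},\qquad r(I_a)=\frac{\delta_a}{p+1}\qquad(a\ge1).
$$
Let $I$ be their union. Put $\ell:=0$ on $I$ and $\ell:=\ell_n$ elsewhere.

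**II.** We construct a coupling $C$ concentrated on $\{\nabla\ell\ge-1\}$. For $a\ge1$ and $0\le j<p$, condition (5.1) gives
$$
c(Z_a\cap\{\ell\le j+1\})-r(Z_a\cap\{\ell\le j\})\ge\frac{\delta_a}p-\frac{\delta_a}{p+1}-o(1)>0 .
$$
Thus $\ell$ under $c|_{Z_a}$ is stochastically smaller than $\ell+1$ under $r|_{Z_a}$. Matching quantiles yields a nonnegative matrix $(t_{ij})$ with row sums $r(Z_a\cap\{\ell=i\})$, column sums $c(Z_a\cap\{\ell=j\})$, and $t_{ij}=0$ for $j>i+1$.

Spread each mass $t_{ij}$ over the corresponding rectangle in $Z_a^2$, proportionally to $r\otimes c$. Spread the mass $r(Z_0)$ over $Z_0^2$ in the same way. The sum is the required coupling $C$, and $C\ll r\otimes c$.

**III.** Define
$$
\widetilde A:=1_{\{\nabla\ell\ge0\}}A+\frac\varepsilon2\,C,\qquad G:=\{\nabla\ell<0\}\cap(Z_1^2\cup\dots\cup Z_q^2).
$$
The marginals of $\widetilde A$ are equivalent to $r$ and $c$, and $dC/d\widetilde A\le2/\varepsilon$. This proves (i). For large $n$,
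$$
A(\nabla\ell<0)\le A(\nabla\ell_n<0)+A(I\times Y)\le\varepsilon/2,
$$
which proves (ii).

By construction, $-\nabla\ell\le1_G$ holds $\widetilde A$-almost everywhere. Hence every coupling $B\ll\widetilde A$ satisfies
$$
B(G)\ge-\int\nabla\ell\,dB=\int\ell_n\,dc-\int\ell_n\,dr+p\,r(I)=\frac{p\,\delta}{p+1}+o(1).
$$
The error term does not depend on $B$, so (iii) holds for large $n$. □

**Theorem 5.3** (Size of the jump). *Let $(A,c,r)$ be feasible with dust mass $\delta$. There is a sequence $A^n\to A$ such that each $(A^n,c,r)$ is f-solvable for every $f$, and such that:*

(i) *For all couplings $B\ll A$ and $B^n\ll A^n$,*
$$
\liminf_{n\to\infty}\|B^n-B\|\ge2\delta .
$$

(ii) *For every $f$ for which $(A,c,r)$ is f-solvable, the f-projections satisfy*
$$
\lim_{n\to\infty}\|B^{n,*}-B^*\|=2\delta .
$$

*In particular, the f-projection, as a map on f-solvable problems, is continuous at $(A,c,r)$ if and only if $\delta=0$.*

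*Proof.* For $\delta=0$ take $A^n:=A+(r\otimes c)/n$. For $\delta>0$ let $q=1$, $Z_0=\emptyset$ and $Z_1=Z$. The maps of Lemma 5.1 satisfy (5.1), because $|(r-c)(\ell_n=j)|\le Q(\nabla\ell_n\ne0)$. Lemma 5.2 with $\varepsilon=1/n$ provides measures $A^n$ and sets $G_n$. From $A(G_n)\to0$ and $B\ll A$ we get $B(G_n)\to0$. Therefore
$$
\|B^n-B\|\ge2\big(B^n(G_n)-B(G_n)\big)\ge2\delta-o(1).
$$
This is (i). The remaining claims follow from (i) and Theorem 4.2. □

Theorems 4.2 and 5.3 together prove (1.1). Statement (i) involves no divergence, so it applies to every rule that returns a coupling dominated by its input. This includes the limit of the IPF procedure whenever that limit exists in total variation. Thus no method that preserves zeros has a smaller jump than the f-projection.

Under total support, the discontinuity survives in the weak topology and is as severe as Theorem 4.2 permits. We say that couplings $B^n$ converge *weakly* to $\Pi$ if $B^n(I\times J)\to\Pi(I\times J)$ for all $I\subseteq X$ and $J\subseteq Y$. Since the marginals are fixed, this is ordinary weak convergence for any compatible Polish topologies on $X$ and $Y$.

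**Theorem 5.4** (All weak limits). *Let $(A,c,r)$ be f-solvable and have total support. For a coupling $\Pi$, the following are equivalent:*

(i) *There are f-solvable problems $(A^n,c,r)$ with $A^n\to A$ whose f-projections converge weakly to $\Pi$.*

(ii) *$\Pi$ agrees with $B^*$ outside $D^2$.*

*If $\delta=1$, then (i) holds for every coupling.*

*Proof.* By Theorem 4.2, (i) implies (ii). Assume (ii). The case $\delta=0$ is trivial, so let $\delta>0$. The restriction of $\Pi$ to $D^2$ has marginals $r|_D$ and $c|_D$.

**I.** Fix finite partitions $(X_\alpha)$ of $D\cap X$ and $(Y_\beta)$ of $D\cap Y$. Since $D$ contains no atoms, we can partition each $X_\alpha$ into sets $X_{\alpha\beta}$ and each $Y_\beta$ into sets $Y_{\alpha\beta}$ with
$$
r(X_{\alpha\beta})=c(Y_{\alpha\beta})=\Pi(X_\alpha\times Y_\beta).
$$
Let $Z_1,\dots,Z_q$ be those sets $X_{\alpha\beta}\cup Y_{\alpha\beta}$ that have positive measure. The remainder $Z_0$ differs from $Z\setminus D$ by a null set, so it is a block.

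**II.** We verify (5.1). Fix $p$ and take $\tau$ from (3.1). Let $\xi_0,\dots,\xi_{N-1}$ be independent and uniform on $\{1,\dots,p\}$. Put $\ell:=1$ on $Z_0$ and $\ell(z):=\xi_{\tau(z)}$ elsewhere. Then $Q(\nabla\ell\ne0)\le\varepsilon$.

For $a\ge1$, the random variable $r(Z_a\cap\{\ell=j\})$ has mean $\delta_a/p$ and variance at most
$$
\sum_ir(Z_a\cap\{\tau=i\})^2\le\varepsilon\delta_a .
$$
The same holds for $c$. These variances add up to at most $2p\varepsilon$, so for some outcome all the variables are within $\sqrt{2p\varepsilon}$ of their means. Total support gives $A\ll Q$. Letting $\varepsilon\to0$ thus yields maps that satisfy (5.1).

**III.** Choose refining sequences of partitions $(X_\alpha)$ and $(Y_\beta)$ that generate the Borel sets of $D\cap X$ and $D\cap Y$. For the $n$-th pair, let $A^n$ be given by Lemma 5.2 with $\varepsilon=1/n$. Its f-projection satisfies
$$
\sum_{\alpha,\beta}\min\{B^{n,*}(X_\alpha\times Y_\beta),\,\Pi(X_\alpha\times Y_\beta)\}\ge\sum_{\alpha,\beta}B^{n,*}(X_{\alpha\beta}\times Y_{\alpha\beta})\ge\delta-\frac1n .
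$$
Both measures give $D^2$ mass at most $\delta$. Hence
$$
\sum_{\alpha,\beta}|(B^{n,*}-\Pi)(X_\alpha\times Y_\beta)|\le2/n .
$$
This gives convergence on rectangles whose sides are unions of cells of one of the partitions. Such sides approximate any Borel subsets of $D\cap X$ and $D\cap Y$ in measure. As the marginals are fixed, convergence extends to all rectangles in $D^2$. Outside $D^2$ it follows from Theorem 4.2. □

**Remark 5.5.** On a finite space, $A^n\to A$ implies $A\ll A^n$ for large $n$. Requiring this in general does not remove the jump. For fixed $f$, replace the measures constructed in Theorems 5.3 and 5.4 by $A^n+\eta_n(A+r\otimes c)$. By Lemma 2.2 (iii), sufficiently small $\eta_n\to0$ change the f-projections by at most $1/n$. So Theorem 5.3 (ii) and Theorem 5.4 also hold with $A^n\approx A+r\otimes c$ for all $n$, with a sequence that may depend on $f$. ◇

**Remark 5.6.** Superlinear growth is needed for the jump. Let $f$ be continuous and strictly convex with $\lim f(t)/t<\infty$, and charge singular mass at this slope, as in [9, Section 2]. The integrand $\mathfrak f(v,w)=wf(v/w)$ then extends to a continuous, positively homogeneous function on $[0,\infty)^2$. By compactness, for every $\eta>0$ there is a constant $K$ with
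$$
|\mathfrak f(v,w)-\mathfrak f(v,w')|\le\eta\,(v+w+w')+K|w-w'| .
$$
So $A^n\to A$ implies $D_f(\cdot\,|\,A^n)\to D_f(\cdot\,|\,A)$ uniformly on $\mathcal M$. Suppose that $B^{n,*}$ and $B^*$ are minimizers and that $B^*=b^*A$ is dominated by $A$. Then $(B^{n,*})$ is a minimizing sequence for $A$. Comparison with $(B^{n,*}+B^*)/2$ gives $\int\Phi(b^*,b_n)\,dA\to0$, where $b_n$ is the density of the part of $B^{n,*}$ dominated by $A$. Lemma 2.1 uses only strict convexity, and it yields $\|B^{n,*}-B^*\|=2\int(b^*-b_n)^+dA\to0$. ◇

## 6 Computing the dust mass

The *maximal correlation* of a coupling is the supremum of the correlations between square integrable functions of $x$ and of $y$.

**Corollary 6.1** (Sufficient conditions for continuity). *A feasible problem $(A,c,r)$ has $\delta=0$ in each of these cases:*

(i) *$A\ll r\otimes c$, which always holds for countable tables.*

(ii) *Some coupling $P\ll A$ has maximal correlation $\rho<1$.*

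*Proof.* (i) With $\tau$ from (3.1), the set $D^2\cap\{\nabla\tau=0\}$ has $(r\otimes c)$-measure at most $\varepsilon$ and $Q$-measure at least $\delta-\varepsilon$. Since $Q\ll r\otimes c$, this forces $\delta=0$.

(ii) For $U\subseteq Z$, splitting $\int(\nabla1_U)^2dP$ into squared mean and variance gives
$$
P(\nabla1_U\ne0)\ge(r(U)-c(U))^2+(1-\rho)\,r(U)(1-r(U)).
$$
Since $P\ll Q$, the whole space $Z$ is a strongly ergodic block. □

**Remark 6.2.** In case (i), the closest results are those of Nutz and Wiesel [11, Corollary 2.6] and of Duan, Lyu and Powell [6, Theorems 2.1 and 2.3]. The former fixes a positive continuous density and assumes integral bounds on the potentials. The latter assume bounded logarithmic densities and obtain rates. Theorem 4.2 gives no rate. It allows arbitrary measurable densities with zeros, singular perturbations and all $f$ of Section 2, and assumes only f-solvability. ◇

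In the remaining examples $A$ is itself a coupling. Then the problem has total support, we may take $Q=A$, and Jensen's inequality gives $B^*=A$ for every $f$.

**Example 6.3** (Spheres). Let $A$ be the law of a uniformly distributed pair of points at angle $\alpha\in(0,\pi)$ on the $d$-dimensional sphere. It is singular to $r\otimes c$.

For $d\ge2$, the formulas of Funk–Hecke and Laplace show that conditional expectation multiplies spherical harmonics of degree $k$ by
$$
\int_0^\pi(\cos\alpha+\mathrm i\sin\alpha\cos\varphi)^k\,d\sigma(\varphi),
$$
where $\sigma$ is the probability measure with density proportional to $\sin^{d-2}\varphi$. For $k\ge1$ the modulus is at most $\int|\cos\alpha+\mathrm i\sin\alpha\cos\varphi|\,d\sigma<1$. Hence $\delta=0$.

For $d=1$, write the circle as $\mathbb R/\mathbb Z$, so that $y=x\pm\theta$ with $\theta=\alpha/2\pi$. Let $\tau(z)$ record which of $N$ equal arcs contains $kz$, where $k$ is a positive integer. Each level set has $m$-measure $2/N$, and $A(\nabla\tau\ne0)\le N\operatorname{dist}(k\theta,\mathbb Z)$. This is arbitrarily small for suitable $k$. Hence $\delta=1$, and every coupling is a weak limit of perturbed f-projections. ◇

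**Example 6.4** (A jump with unchanged null sets). On the circle let $\theta$ be irrational, and let $P_\pm$ be the law of $(x,x\pm\theta)$. Then $A=(P_++P_-)/2$. A coupling dominated by $A$ has the form $s(x)P_++(1-s(x))P_-$. Its column marginal forces $s(y-\theta)=s(y+\theta)$ almost everywhere, so $s$ is constant.

Obtain $A^n$ by multiplying $A$ by $\eta_n\in(0,1)$ on $\{(x,x+\theta)\mid0\le x<1/n\}$. Then $A^n\approx A$ and $A^n\to A$. Since $f\geq 0$,
$$
D_f(sP_++(1-s)P_-\,|\,A^n)\ge\frac{\eta_n}{2n}f\Big(\frac{2s}{\eta_n}\Big),\qquad D_f(P_-\,|\,A^n)\le\frac{f(0)+f(2)}2 .
$$
For sufficiently small $\eta_n$, superlinearity excludes all $s\ge1/n$ as minimizers. Thus $B^{n,*}\to P_-\ne B^*$.

Here the marginals and null sets are fixed, the problems have total support, and every block is null or has null complement. These are the literal counterparts of the hypotheses of [9, Theorem 4.2], and they do not suffice. Irrational rotations were used for a counterexample in optimal transport by Ambrosio and Pratelli [1]. ◇

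**Example 6.5** (Gaussian sequences). Let $X=Y=\mathbb R^{\mathbb N}$. Under $A$, let the pairs $(x_i,y_i)$ be independent and bivariate normal, with standard marginals and correlations $\rho_i\in(-1,1)$. By Mehler's formula, the maximal correlation is $\sup_i|\rho_i|$. If it is less than $1$, then $\delta=0$.

Otherwise let $\tau$ record which of $N$ equally likely intervals contains $x_i$ or $\operatorname{sgn}(\rho_i)y_i$, respectively. As $|\rho_i|\to1$ we have $A(\nabla\tau\neq0)\to0$, so $\delta=1$. In this case every coupling is a weak limit of perturbed f-projections, although each restriction to finitely many coordinates is a point of continuity. ◇

**Example 6.6** (Group actions). Let a group $\Gamma$ with generators $g_1,\dots,g_d$ act ergodically on $(X,r)$, preserving $r$, and let $g_0$ be the identity. Let $(Y,c)$ be a copy of $(X,r)$, and let $A$ be the average of the laws of $(x,g_ix)$. For $I\subseteq X$ and $J\subseteq Y$,
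$$
\partial(I\cup J)=\frac1{d+1}\sum_{i=0}^dr(I\,\triangle\,g_i^{-1}J).
$$
By ergodicity there are no nontrivial blocks. Thus $\delta=0$ if the action is strongly ergodic in the usual sense, and $\delta=1$ otherwise.

By Schmidt [13] and Connes and Weiss [4], a countable group has Kazhdan's property (T) if and only if all its ergodic probability preserving actions are strongly ergodic. So the f-projection is continuous at $A$ for every such action of $\Gamma$ exactly when $\Gamma$ has property (T). ◇

## 7 Conclusion and perspectives

For superlinear $f$ and problems of finite divergence, the continuity found by Gietl and Reffel extends exactly to the problems without dust. In general the largest jump equals twice the dust mass (Theorems 4.2 and 5.3), and no method that preserves zeros can reduce it. Under total support, arbitrarily small perturbations can steer the fit weakly towards any coupling on the dust (Theorem 5.4).

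Three questions are left open. First, which problems are points of continuity when only perturbations $A^n\approx A$ are allowed? Example 6.4 shows that jumps still occur, but the staircase generally leaves the support of $A$. Second, which weak limits occur without total support? There the triangular form of Lemma 5.1 restricts the order of the levels. Third, is there an analogue of (1.1) for three or more marginals? Our cut and truncation arguments use that $\nabla u$ is a difference of only two values.
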